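# The Subhomogeneity Threshold of Deep Equilibrium Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Subhomogeneous deep equilibrium models are designed to have a unique fixed point however large their weights are. We ask what lies just outside this class, and find no intermediate regime. A network architecture with nonnegative weights and biases has only order-preserving gates, or has only gates that are nonexpansive in Thompson's metric, or approximates every continuous function with values in a fixed interval, which we determine. This yields a sharp threshold for the amount of sign mixing that an equilibrium layer tolerates. Below it, the fixed-point iteration converges at a rate independent of the width and the weights. Above it, layers that are not order-preserving simulate arbitrary fixed-point problems, and evaluating them is PPAD-complete. The result corrects a published uniqueness claim for unconstrained weights. For normalized layers, uniqueness and tractability have different thresholds, and hardness holds even with nonnegative weights and an increasing activation.

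## 1. Introduction

A deep equilibrium (DEQ) model computes its features by solving a fixed-point equation (Bai et al., 2019). We consider

$$z=F(z):=\sigma(Wz)+y, \tag{1}$$

where $\sigma$ acts entrywise and $y\ge0$ is the injected input. The usual uniqueness guarantees bound a norm or a one-sided norm of $W$. Sittoni and Tudisco (2024) proposed to constrain the activation instead, by the scale-free inequality $|t\sigma'(t)|\le\mu\sigma(t)$ with $\mu<1$. Their leading example is $\sigma=\tanh+1.2$. They introduced two multivariate forms of this inequality, subhomogeneity and strong subhomogeneity, and observed that only the second survives composition.

This observation suggests a question. *What do we obtain by composing operators that only just fail to be strongly subhomogeneous?* One might expect a somewhat larger well-behaved class, contractive in a better metric. In that case, the shift $1.2$ would be an artifact of the proof.

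We show that, unless the operators preserve order, we obtain every continuous function with values in a fixed interval (Theorem 3.5). We then apply this to (1). Suppose that in each row of $W$, the weights of one sign have at most $\theta$ times the mass of those of the other sign. We define an explicit coefficient, equal to the subhomogeneity coefficient when $\theta=0$, that decides both uniqueness and computational complexity (Theorems 4.2 and 4.3).

For $\sigma=\tanh+\alpha$ with $\alpha>1$, and $0\le y\le b$, all such layers have a unique equilibrium if and only if

$$(1-\theta)\alpha\ \ge\ (1+\theta)t_*+\theta b,\qquad\text{where } t_*\tanh t_*=1,\quad t_*\approx1.19968 .$$

When this inequality fails, finding even one approximate equilibrium is PPAD-complete. So the constant $1.2$ marks a computational phase transition for rows of one sign. Larger shifts allow mixed signs, but no shift allows unconstrained weights. Theorem 4.4 gives the corresponding thresholds for normalized layers.

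## 2. Related work

Well-posed implicit networks have been obtained from norm bounds (El Ghaoui et al., 2021), monotone operators (Winston and Kolter, 2020) and non-Euclidean contraction (Jafarpour et al., 2021). Scale-free guarantees come from nonlinear Perron–Frobenius theory (Lemmens and Nussbaum, 2012), which Piotrowski et al. (2024) and Gabor et al. (2024) apply to nonnegative weights. Thompson-type contraction without monotonicity appears in power control (Sung and Leung, 2005). It also appears in spatial economics, where Allen et al. (2024) give examples of nonuniqueness beyond their elasticity bound. Sittoni and Tudisco (2024) state a guarantee for arbitrary $W$, and it is used in this form by Bourgerie et al. (2026). Example 3.3 shows that it needs a stronger hypothesis.

With unrestricted weights, every continuous nonpolynomial activation is universal (Leshno et al., 1993). With nonnegative weights, monotonicity is a known obstruction (Wang et al., 2022), and Sartor et al. (2025) study universality within the monotone class. These settings allow biases of either sign, so the metric obstruction does not arise there. Theorem 3.5 has the form of Post's (1941) completeness criterion for Boolean gates. We know of no earlier result of this kind for positive operators.

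The closest complexity result known to us is that of Chen et al. (2017), who amplify a local failure of monotonicity in a market into PPAD-hardness. Uniqueness and tractability thresholds also coincide for the hard-core model (Weitz, 2006; Sly, 2010). Our reductions start from Pure-Circuit (Deligkas et al., 2022). One of them borrows Smale's (1976) idea of fixing the signs of all interactions by adding a multiple of the total mass.

## 3. Networks of subhomogeneous operators

Inequalities and absolute values of vectors and matrices are entrywise. Thompson's distance on the open orthant is $\delta(x,x')=\|\ln x-\ln x'\|_\infty$. Proofs are collected in Appendix A.

**Definition 3.1** (Sittoni and Tudisco, 2024). A locally Lipschitz $F:\mathbb R^k_{++}\to\mathbb R^l_{++}$ is *$\mu$-subhomogeneous* if $|Jx|\le\mu F(x)$ for all $x$ and all $J$ in Clarke's Jacobian $\partial F(x)$. It is *strongly $\mu$-subhomogeneous* if $|J|x\le\mu F(x)$ for all such $x$ and $J$.

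The strong notion has a standard metric interpretation.

**Proposition 3.2.** *Such an $F$ is strongly $\mu$-subhomogeneous if and only if it is $\mu$-Lipschitz for $\delta$. It suffices that $|F'(x)|x\le\mu F(x)$ almost everywhere.*

The weak notion does not imply uniqueness.

**Example 3.3.** Let $F(z)=\tanh(Wz)+\alpha$, with $\alpha>1$ and $W=\begin{pmatrix}1&-1\\-1&1\end{pmatrix}$. Then $F$ is $\mu$-subhomogeneous, with $\mu<1$ for $\alpha\ge1.2$ and $\mu\to0$ as $\alpha\to\infty$. Yet $(\alpha+u,\alpha-u)$ is a fixed point for each of the three solutions of $u=\tanh 2u$.

Thus Theorems 3.6 and 3.7 of Sittoni and Tudisco (2024) fail as stated. Their proof uses the bound $|J|z\le\mu F(z)$, and is valid for strongly subhomogeneous operators.

### 3.1. Main result: Nonexpansive, order-preserving or universal

**Definition 3.4.** A *gate* is a continuous function $g:\mathbb R^k_{++}\to\mathbb R_{++}$, for any $k\geq1$. Given a nonempty set $\mathcal A$ of gates, the *networks* on $\mathbb R^d_{++}$ form the smallest class of functions that

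- contains the positive constants and is closed under sums and positive multiples;
- contains $g(f_1,\dots,f_k)$ whenever $g\in\mathcal A$ and each $f_j$ is a nonzero nonnegative linear combination of networks and coordinates.

With the convention $\inf\emptyset=\infty$, set

$$\omega(r)=\sup\{\delta(g(x),g(x')) : g\in\mathcal A,\ \delta(x,x')\le r\},\qquad r(\mathcal A)=\inf\{r>0:\omega(r)\le r\}.$$

If all gates preserve order, so do all networks. The same holds for nonexpansiveness in $\delta$. There is no third obstruction.

**Theorem 3.5.** *We have $r(\mathcal A)=0$ if and only if every gate is nonexpansive for $\delta$. If some gate is not order-preserving, then for $0<R<\infty$ the following are equivalent.*

- *(a) For every $d$ and every compact $K\subset\mathbb R^d_{++}$, every continuous $T:K\to[1,e^R]$ is a uniform limit of networks.*
- *(b) $R\le r(\mathcal A)$.*

The interval $[1,e^R]$ does not shrink with the dimension, the target or the accuracy. This is what allows outputs to be fed back as inputs.

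For example, the single gate $t\mapsto t^{-\beta}$ generates only nonexpansive maps when $0<\beta\le1$. When $\beta>1$, it approximates every positive continuous function on compact sets. The theorem also describes the gap in Definition 3.1.

**Corollary 3.6.** *Any single gate that is $1$-subhomogeneous but not strongly $1$-subhomogeneous has property (a) for some $R>0$.*

## 4. Subhomogeneous equilibrium models with signed weights

From now on, $\sigma:\mathbb R\to\mathbb R$ is Lipschitz and nonconstant, with

$$0<m:=\inf\sigma,\qquad M:=\sup\sigma<\infty .$$

We write $E(t)=t\sigma'(t)/\sigma(t)$.

**Definition 4.1.** Let $0\le\theta\le1$ and $b\ge0$. The class $\mathcal L(\theta,b)$ consists of the layers (1), of any width $n$, such that $y\in[0,b]^n$ and the positive and negative parts of each row $w$ of $W$ satisfy

$$\min(\|w^+\|_1,\|w^-\|_1)\le\theta\max(\|w^+\|_1,\|w^-\|_1).$$

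The coefficient $\mu_{\theta,b}(\sigma)$ is the least $\mu\geq0$ such that

$$|s\sigma'(s)|+\theta|t\sigma'(t)|\le\mu\big(\sigma(s)-\theta\sigma(t)-\theta b\big)\quad\text{for almost all }(s,t)\in\mathbb R^2. \tag{2}$$

It is $\infty$ if no such $\mu$ exists.

Each row may be multiplied by any real number without leaving the class. For $\theta=0$, each row has one sign, and (2) is the usual subhomogeneity of $\sigma$. For $\theta=1$, the weights are unconstrained and the coefficient is infinite.

We say that we are in the *monotone case* if $\theta=0$ and $E\ge0$ almost everywhere. All layers then preserve order on the orthant. The restriction $W\ge0$ is covered by taking $\theta=0$ and replacing $\sigma(t)$ with $\sigma(|t|)$.

**Theorem 4.2.** *Let $\mu=\mu_{\theta,b}(\sigma)$.*

1. *If $\mu<1$ and $m>\theta(M+b)$, every layer in $\mathcal L(\theta,b)$ has a unique equilibrium $z^*$. For every starting point and $k\ge1$, the fixed-point iterates satisfy*
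$$\|z^{(k+1)}-z^*\|_\infty\le M\mu^k\ln\frac{M+b}{m-\theta(M+b)} .$$
2. *If $\mu>1$, the class contains layers of width $n$ with $2^{\Omega(n)}$ equilibria.*
3. *Suppose that $\mu>1$ and we are not in the monotone case. Let $T:\mathbb R^d\to[0,1]^d$ be continuous and $0<\kappa\le1/4$. Then there is a layer in the class whose equilibria correspond bijectively, through an affine map, to the fixed points of a continuous self-map of $[-\kappa,1+\kappa]^d$ that is uniformly within $\kappa$ of $T$.*

Finiteness of $\mu$ already forces $m\ge\theta(M+b)$, so the extra assumption in part 1 excludes only equality.

An *$\varepsilon$-equilibrium* is a vector $z>0$ with $\delta(z,F(z))\le\varepsilon$. The *evaluation problem* is to find one, given rational $W,y$ and the integer $1/\varepsilon$ in unary. In complexity statements, $\sigma,\theta,b$ are fixed, and $\sigma$ is computable at rational points in time polynomial in the input length and the number of requested bits.

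**Theorem 4.3.** *If $\mu_{\theta,b}(\sigma)\le1$, or in the monotone case, evaluation on $\mathcal L(\theta,b)$ takes polynomial time. Otherwise it is PPAD-complete. Hardness holds for a fixed $\varepsilon>0$, with weights from a fixed finite set and boundedly many nonzero weights per row.*

### 4.1. Normalized layers

Fix a rational $q\ge1$ or $q=\infty$, and consider

$$z=G(z):=F(z)/\|F(z)\|_q, \tag{3}$$

where each row of $W$ has one sign and $y\ge0$ is arbitrary. The evaluation problem is defined with $G$ in place of $F$. Put

$$\mu_+=\operatorname{ess\,sup}E,\qquad \mu_-=\operatorname{ess\,sup}(-E).$$

Both numbers are nonnegative, and the subhomogeneity coefficient of $\sigma$ is their maximum.

**Theorem 4.4.**

1. *If $\mu_++\mu_-<1$, every layer (3) has a unique equilibrium, and the iteration converges linearly with ratio $\mu_++\mu_-$.*
2. *If $\mu_++\mu_->1$ and $q<\infty$, some layer (3) has at least three equilibria.*
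3. *If $\max(\mu_+,\mu_-)\le1$, evaluation takes polynomial time.*
4. *If $\max(\mu_+,\mu_-)>1$ and $\sigma$ is piecewise $C^1$, evaluation is PPAD-complete, including in the monotone case.*

For rows of one sign, part 1 refines the condition $\max(\mu_+,\mu_-)<1/2$ of Sittoni and Tudisco. Part 2, with $\mu_+=\mu_-$, shows that their constant is optimal among conditions on the maximum alone.

Equation (3) asks for a positive eigenvector of $F$ with unit norm. By part 4, order preservation does not make this nonlinear Perron–Frobenius problem tractable once the coefficient exceeds one, unless PPAD has polynomial-time algorithms.

## 5. Activation functions with corresponding thresholds

Let $t_*>0$ solve $t\tanh t=1$. For $\theta<1$, set

$$\alpha_*(\theta,b)=\frac{(1+\theta)t_*+\theta b}{1-\theta}.$$

**Proposition 5.1.** *Let $\sigma=\tanh+\alpha$ with $\alpha>1$. Then $\mu_{\theta,b}(\sigma)$ is below, equal to or above $1$ according as $\alpha$ is above, equal to or below $\alpha_*$. All layers in $\mathcal L(\theta,b)$ have a unique equilibrium if and only if $\alpha\ge\alpha_*$.*

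With $b=0$, the shift $1.2$ tolerates $\theta$ only up to about $1.3\cdot10^{-4}$. With $b=1$, the shift $4.6$ tolerates $\theta=1/2$.

For the same activation,

$$\mu_\pm=\max_{t\ge0}\frac{t\operatorname{sech}^2t}{\alpha\pm\tanh t}.$$

The sum $\mu_++\mu_-$ decreases strictly in $\alpha$ and equals $1$ at a single value $\alpha_\dagger$, numerically about $1.315$. So for $t_*\le\alpha<\alpha_\dagger$ and $q<\infty$, a normalized layer can have several equilibria, although an approximate one can always be found efficiently.

The power scaling trick of Sittoni and Tudisco also has a sharp limit. Let $\mathrm{HardTanh}$ be the projection onto an interval $[\alpha_1,\alpha_2]$ with $0<\alpha_1<\alpha_2$. For $\beta>0$, the activation $\mathrm{HardTanh}^\beta$ has $\mu_+=\beta$ and $\mu_-=0$. Table 1 collects the consequences.

| Layer | Uniform linear convergence | Polynomial time | PPAD-complete |
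|---|---|---|---|
| $\tanh+\alpha$, $\theta<1$ | $\alpha>\alpha_*$ | $\alpha\ge\alpha_*$ | $\alpha<\alpha_*$ |
| $\tanh+\alpha$, unconstrained $W$ | never | – | always |
| Normalized $\tanh+\alpha$, $\theta=0$ | $\alpha>\alpha_\dagger$ | $\alpha\ge t_*$ | $\alpha<t_*$ |
| Normalized $\mathrm{HardTanh}^\beta$, $W\ge0$ | $\beta<1$ | $\beta\le1$ | $\beta>1$ |

*Table 1. Worst-case behavior over all widths and admissible weights, for $\alpha>1$.*

## 6. Conclusions

Among positive networks that do not preserve order, strong subhomogeneity is the exact boundary between nonexpansiveness and universality. For equilibrium layers, this boundary determines how much sign mixing is safe at every weight scale and where evaluation becomes PPAD-complete. Our results on layers assume an activation that is bounded and bounded away from zero, while Theorem 3.5 needs only continuity and positivity. The negative results are worst-case statements and do not conflict with the convergence observed in trained models.

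## A. Proofs

### Proof of Proposition 3.2

Where it exists, the Jacobian of $\ln\circ F\circ\exp$ at $\ln x$ has $\infty$-norm $\max_i(|F'(x)|x)_i/F_i(x)$. A locally Lipschitz map on $\mathbb R^k$ is $\mu$-Lipschitz exactly when this norm is at most $\mu$ almost everywhere. The bound then holds at every point of differentiability. It passes to limits and convex combinations, hence to Clarke's Jacobian. ∎

### Proof of Theorem 3.5

If all gates are nonexpansive, then $r(\mathcal A)=0$. Conversely, suppose $\omega(r_j)\le r_j$ with $r_j\downarrow0$. Subdividing a segment in logarithmic coordinates gives $\omega(r)\le\lceil r/r_j\rceil r_j$, which tends to $r$. So all gates are nonexpansive.

If $R>r(\mathcal A)$, choose $0<r<R$ with $\omega(r)\le r$. By induction, every network maps points at distance at most $r$ to points at distance at most $r$. Then (a) fails for $K=\{1,e^r\}$, $T(1)=1$, $T(e^r)=e^R$.

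It remains to prove (b)⇒(a). We may assume that some gate is not nonexpansive and some gate is not order-preserving. Let $\mathcal N$ be the class of positive continuous functions that are locally uniform limits of networks. It is closed under sums, positive multiples and composition. It is also closed under substitution of nonzero nonnegative affine forms.

*Step 1: smooth witnesses.* For a gate $g$ and a mollifier $\rho$, the function

$$x\mapsto\int g(e^{s_1}x_1,\dots,e^{s_k}x_k)\rho(s)\,ds$$

is smooth, and Riemann sums show that it lies in $\mathcal N$. These functions tend to $g$ as the support of $\rho$ shrinks. So $\mathcal N$ contains a smooth function that is not nonexpansive and a smooth function that is not order-preserving.

Apply Proposition 3.2 to the first. In the second, freeze all variables except one with a negative partial derivative. After rescaling arguments and values, we obtain smooth $h,\nu\in\mathcal N$ with

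$$h(\mathbf 1)=1,\quad\lambda:=\sum_j|\partial_jh(\mathbf 1)|>1,\qquad\nu(1)=1,\quad\nu'(1)<0 .$$

*Step 2: an amplifier.* Let $\Sigma$ be the set of slopes $f'(1)$ of smooth univariate $f\in\mathcal N$ with $f(1)=1$. It contains $0$ and $\nu'(1)$.

Let $s<s'$ belong to $\Sigma$. Substitute into $h$ a function of slope $s'$ in each position where $\partial_jh(\mathbf 1)\ge0$, and a function of slope $s$ elsewhere. Then do the opposite. The two resulting slopes differ by $\lambda(s'-s)$, so $\Sigma$ is unbounded. It is also closed under products. Hence there is a smooth $\phi\in\mathcal N$ with $\phi(1)=1$ and $s:=\phi'(1)>1$.

*Step 3: approximation at vanishing amplitude.* Fix $K$. Let $\mathcal U=\{f-c:f\in\mathcal N,\ c\in\mathbb R\}$, with $f$ in $d$ variables, and let $\mathcal V$ be its closure in $C(K)$. This is a convex cone containing the constants.

For $u\in\mathcal U$ and $a>0$, we have $a+\eta u\in\mathcal N$ for all small $\eta>0$. Uniformly on $K$,

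$$\eta^{-1}\big(\nu(1+\eta u)-1\big)\to\nu'(1)u\qquad(\eta\downarrow0).$$

Thus $-u\in\mathcal V$, and $\mathcal V$ is a linear space. The same limit with $x_i$ in place of $u$ shows that $\mathcal V$ contains the coordinates.

The function $\nu$ is positive on $\mathbb R_{++}$ and decreases somewhere, so it is not affine. Choose $a$ with $\nu''(a)\ne0$. Following a classical argument (de Leeuw and Katznelson, 1963), we use

$$\eta^{-2}\big(\nu(a+2\eta u)-2\nu(a+\eta u)+\nu(a)\big)\to\nu''(a)u^2 .$$

So $\mathcal V$ is closed under squaring and is an algebra. The Stone–Weierstrass theorem gives $\mathcal V=C(K)$.

*Step 4: approximation at a fixed amplitude.* A smooth real map is smoothly conjugate to its linear part near a fixed point with multiplier $s>1$ (Sternberg, 1957). Thus there are $\tau>0$ and a diffeomorphism $\Psi$ from $(-3\tau,3\tau)$ onto its image with

$$\Psi(0)=\Psi'(0)=1,\qquad \phi(\Psi(t/s))=\Psi(t).$$

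For $|t|\le2\tau$ and large $k$, write $1+s^{-k}t=\Psi(s^{-k}t_k)$. Then $t_k\to t$ uniformly, so the iterates of $\phi$ satisfy

$$\phi^k(1+s^{-k}t)=\Psi(t_k)\to\Psi(t)$$

uniformly. Consequently, $\Psi(u)$ is approximable by networks on $K$ whenever $u\in\mathcal U$ and $|u|\le2\tau$ on $K$. By Step 3, so is every continuous $T:K\to[1,\Psi(\tau)]$. The number $\tau$ does not depend on $d$, $K$ or $T$.

*Step 5: the full amplitude.* Let $R_*>0$ be the supremum of the $R$ for which (a) holds. Approximating $T$ by $T^{1-\eta}$ shows that (a) holds for every finite $R\le R_*$.

Suppose that $R_*<r(\mathcal A)$. Then $\omega(R_*)>R_*$. So there are a gate $g$ and points $a,a'$ with $\delta(a,a')\le R_*$ and $g(a')=e^Rg(a)$ for some $R>R_*$. Given a continuous $t:K\to[0,1]$, put $t_l=\min(1,\max(0,Nt-l+1))$ and

$$f_N=\frac1N\sum_{l=1}^N g\big(a^{1-t_l}(a')^{t_l}\big),$$

with entrywise powers and products. Each argument of $g$ has ratio of maximum to minimum at most $e^{R_*}$. It is therefore approximable, and so is $f_N$.

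At each point of $K$, at most one $t_l$ lies strictly between $0$ and $1$. Hence $f_N=(1-t)g(a)+tg(a')+O(1/N)$ uniformly. Dividing by $g(a)$ proves (a) for $R>R_*$, a contradiction. ∎

### Proof of Corollary 3.6

By Proposition 3.2, the gate is not nonexpansive. It is not order-preserving either, since $J\ge0$ would give $|Jx|=|J|x$. Apply Theorem 3.5. ∎

### Proof of Theorem 4.2

The admissible rows are the vectors $\pm v$ with $v$ in

$$C_\theta=\{v:\|v^-\|_1\le\theta\|v^+\|_1\}=\Big\{v:(1-\theta)\|v\|_1\le(1+\theta)\sum_jv_j\Big\}.$$

The second description shows that $C_\theta$ is a convex cone.

*Part 1.* We measure distances between preactivations. Write the rows as $e_iv_i$, with $e_i=\pm1$ and $v_i\in C_\theta$. For $v_i\ne0$ and $z\in[m,M+b]^n$,

$$0<\big(m-\theta(M+b)\big)\|v_i^+\|_1\le v_i\cdot z\le(M+b)\|v_i^+\|_1. \tag{4}$$

On the positive orthant indexed by the nonzero rows, define

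$$P_i(p)=\sum_jv_{ij}\big(\sigma(e_jp_j)+y_j\big),$$

with $p_j=0$ for zero rows. The relations $p_i=v_i\cdot z$ and $z_j=\sigma(e_jp_j)+y_j$ identify the equilibria of $F$ with the fixed points of $P$.

Put $\xi(t)=|t\sigma'(t)|$ and $\xi(0)=0$. Condition (2) says that

$$A:=\operatorname{ess\,inf}(\mu\sigma-\xi)\ \ge\ \theta A',\qquad\text{where } A':=\operatorname{ess\,sup}\big(\mu(\sigma+b)+\xi\big).$$

These two essential bounds also hold at $t=0$, because $\sigma$ is Lipschitz. Write $\sigma_j,\xi_j$ for the values at $e_jp_j$. For almost all $p$,

$$\begin{aligned}\mu P_i-\sum_j|\partial_jP_i|p_j&=\sum_jv_{ij}^+\big(\mu(\sigma_j+y_j)-\xi_j\big)-\sum_jv_{ij}^-\big(\mu(\sigma_j+y_j)+\xi_j\big)\\&\ge\|v_i^+\|_1(A-\theta A')\ge0.\end{aligned} \tag{5}$$

By Proposition 3.2, $P$ is a $\mu$-contraction of a complete metric space. It therefore has a unique fixed point $p^*$.

For $k\ge1$, the vectors $p^{(k)}=(v_i\cdot z^{(k)})_i$ form an orbit of $P$. By (4),

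$$\delta(p^{(k)},p^*)\le\mu^{k-1}\ln\frac{M+b}{m-\theta(M+b)}.$$

Since $\xi\le\mu M$ almost everywhere, $\|z^{(k+1)}-z^*\|_\infty\le\mu M\,\delta(p^{(k)},p^*)$. This gives the stated bound.

*Part 3.* Call a linear form in the neurons a *signal* if its coefficient vector lies in $C_\theta$. A neuron with zero row and zero input has value $\sigma(0)$, so all positive constants are available as signals. We choose gates in two cases. The equality case $m=\theta(M+b)$ reduces to the first by decreasing $\theta$ slightly, which preserves the failure of (2) at $\mu=1$.

If $m>\theta(M+b)$, take the four gates

$$g_{e,e'}(p,p')=\sigma(ep)-\theta\big(\sigma(e'p')+b\big),\qquad e,e'=\pm1 .$$

Given signals $p,p'$, create neurons $z_j,z_k$ with rows $ep,e'p'$ and inputs $0,b$. The signal $z_j-\theta z_k$ computes the gate. Since (2) fails at $\mu=1$, some gate is not nonexpansive.

Some gate is also not order-preserving. For $\theta=0$ this is our assumption. For $\theta>0$, choose $e$ such that $\sigma(ep)$ is nonconstant on $p>0$. Then $g_{e,e}$ cannot be nondecreasing in both variables.

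If $m<\theta(M+b)$, choose $s,t$ with $\sigma(s)-\theta(\sigma(t)+b)<0$. Two neurons with constant preactivations $s,t$ and inputs $0,b$ give a signal with a negative constant value. All real constants are then signals, and one neuron computes

$$g(p)=\sigma\big(t_0+a(p-1)\big)$$

for any real $a,t_0$. Choose them so that $a\sigma'(t_0)<-\sigma(t_0)$. This gate is neither order-preserving nor nonexpansive.

In both cases, Theorem 3.5 gives (a) on an interval $[1,1+\eta]$ with $0<\eta\le1$. The finitely many gates are bounded above and away from zero. So there is a constant $L\geq1$ with $\sup f\le L\inf f$ for every network $f$.

Let $K=[1/(4L),4L]^d$, and choose networks $f_i$ with

$$\big|f_i(x)-1-\eta T_i\big((x-\mathbf 1)/\eta\big)\big|\le\eta\kappa\qquad(x\in K). \tag{6}$$

Each $f_i$ takes a value in $[3/4,9/4]$. Therefore $f=(f_1,\dots,f_d)$ maps the entire orthant into $[3/(4L),9L/4]^d$, which lies in the interior of $K$.

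Create the neurons for all gates in all the $f_i$. The output of $f_i$ is a signal $X_i(z)$, namely a positive combination of gate outputs and constants. Substitute $X_i(z)$ for the variable $x_i$ in every row. Since $C_\theta$ is a convex cone, the resulting layer belongs to $\mathcal L(\theta,b)$.

At an equilibrium, all gate outputs are positive, so $x=X(z)>0$. By induction through the networks, each neuron has the value obtained by evaluating $f$ at $x$. Hence $x=f(x)$, and $x$ determines $z$. Conversely, every fixed point of $f$ gives an equilibrium. These fixed points lie in $K$, so (6) proves the claim with the affine map $z\mapsto(X(z)-\mathbf 1)/\eta$.

*Part 2.* Outside the monotone case, apply part 3 with $d=1$, $\kappa=1/4$, $T=0$ on $(-\infty,1/3]$ and $T=1$ on $[2/3,\infty)$. The approximating map has a fixed point in each of $[-\kappa,\kappa]$ and $[1-\kappa,1+\kappa]$.

In the monotone case, choose $t_0$ with $E(t_0)>1$. The scalar layer $z\mapsto\sigma(t_0z/\sigma(t_0))$ fixes $\sigma(t_0)$ with slope greater than $1$. Being bounded, it has another fixed point on each side.

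In both cases, block-diagonal copies give exponentially many equilibria. ∎

### Proof of Theorem 4.3

*Algorithms.* Suppose $\mu_{\theta,b}(\sigma)\le1$. Then $m\ge\theta(M+b)$, and so $\theta<1$. For $\tau>0$, the activation $\sigma+\tau$ satisfies the hypotheses of Theorem 4.2(1), with coefficient at most $M/(M+(1-\theta)\tau)$.

Take $\tau$ to be a small constant multiple of $\varepsilon$. Then $O(\varepsilon^{-1}\log(2/\varepsilon))$ iterations give an $\varepsilon$-equilibrium of the original layer. By (4), a small rounding error $\zeta$ in $z$ changes $\ln p$ by $O(\zeta/\tau)$. Its accumulated effect is $O(\zeta/\tau^2)$, so polynomial precision suffices.

In the monotone case, start from a vector with entries in $[m/2,m]$. While some $i$ has $F_i(z)\ge(1+\varepsilon/2)z_i$, multiply $z_i$ by $1+\varepsilon/4$. This preserves $z\le F(z)$, even if the test has relative error $\varepsilon/10$. The procedure stops at an $\varepsilon$-equilibrium after $O(n/\varepsilon)$ steps.

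*Membership.* Finding a point of small residual is in PPAD for polynomial-time computable self-maps of a box whose Lipschitz constants have polynomial bit length (Etessami and Yannakakis, 2010). This applies to (1) and (3). Their coordinates have positive lower bounds of polynomial bit length, so a small enough additive residual gives the required residual in $\delta$.

*Hardness.* In Pure-Circuit, each node is the output of exactly one gate, and each gate involves three distinct nodes. One must assign values in $\{0,1,\bot\}$ subject to two rules.

- A NOR gate outputs $1$ if both inputs are $0$, and outputs $0$ if some input is $1$.
- A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.

This problem is PPAD-complete (Deligkas et al., 2022, Theorem 2.1).

Attach an affine form $a_v$ to each of the $d$ nodes. For the output of a NOR gate with inputs $i,j$, take $\frac12-u_i-u_j$. For the outputs of a PURIFY gate with input $i$, take $u_i-\frac13$ and $u_i-\frac23$. It suffices to find $u\in\mathbb R^d$ such that, for all $v$,

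$$-0.1\le u_v\le1.1,\qquad a_v(u)\ge0.1\Rightarrow u_v\ge0.9,\qquad a_v(u)\le-0.1\Rightarrow u_v\le0.1. \tag{7}$$

Indeed, decode $u_v\le0.1$ as $0$, $u_v\ge0.9$ as $1$, and other values as $\bot$. The rules for pure inputs follow directly from (7). The two forms of a PURIFY gate differ by $1/3$, so at least one of its outputs is pure.

Let $H:\mathbb R\to[0,1]$ be continuous, equal to $0$ below $-0.1$ and to $1$ above $0.1$. Apply the construction of Theorem 4.2(3) to $T_v=H\circ a_v$ with $\kappa=1/20$. Only three fixed networks are needed, each with at most two inputs.

At an $\varepsilon$-equilibrium, each neuron has additive error $O(\varepsilon)$. For small $\varepsilon$, we therefore have $x=X(z)>0$ and $|x_v-f_v(x)|\le C\varepsilon$, with $C$ independent of the circuit. For a sufficiently small fixed $\varepsilon$, it follows that $x\in K$. By (6), $u=(x-\mathbf 1)/\eta$ then satisfies $|u_v-T_v(u)|\le0.1$, which implies (7).

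The rows have bounded support and fall into finitely many patterns. Rational vectors are dense in $C_\theta$ on each support. So these patterns, and the input $b$, can be rounded once within the class, at an arbitrarily small additional error per neuron. ∎

### Proof of Theorem 4.4

*Part 1.* Let $z,z'>0$ have unit norm. The numbers

$$a=\max_j\ln(z_j/z_j'),\qquad a'=\max_j\ln(z_j'/z_j)$$

are nonnegative, and $a+a'$ is Hilbert's distance between $z$ and $z'$. For each nonzero row, $\ln((Wz)_i/(Wz')_i)\in[-a',a]$. Also, $t\sigma'(t)/(\sigma(t)+y_i)\in[-\mu_-,\mu_+]$ almost everywhere. Integrating gives

$$-\mu_-a-\mu_+a'\le\ln\big(F_i(z)/F_i(z')\big)\le\mu_+a+\mu_-a' .$$

So $G$ contracts Hilbert's distance by the factor $\mu_++\mu_-$. The positive unit vectors are complete in this distance, and Banach's theorem applies.

*Part 2.* Choose points of differentiability $s,t$ with $E(s)-E(t)>1$, and put

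$$\zeta=\frac{\sigma(s)}{(\sigma(s)^q+N\sigma(t)^q)^{1/q}}.$$

Take $N+1$ neurons and $y=0$. Let $W_{11}=s/\zeta$ and $W_{j1}=t/\zeta$ for $j>1$, with all other entries zero. Equilibria correspond to fixed points of the scalar function $\Gamma(z_1)=G_1(z)$. For large $N$,

$$\Gamma(\zeta)=\zeta,\qquad \Gamma'(\zeta)=(1-\zeta^q)(E(s)-E(t))>1 .$$

Since $\Gamma$ is bounded above and away from zero, it has another fixed point on each side of $\zeta$.

*Part 3.* As before, a shift of $\sigma$ of order $\varepsilon$ lets us assume that its coefficient satisfies $1-\mu=\Omega(\varepsilon)$. Each row has one sign, so $F$ itself is strongly $\mu$-subhomogeneous. Thus $e^{-c}F$ has a unique fixed point $z(c)$, computable by iteration, and

$$\delta(z(c),z(c'))\le\frac{|c-c'|}{1-\mu}.$$

The function $c\mapsto\ln\|z(c)\|_q$ has the same Lipschitz bound. It is nonnegative at $\ln m$ and nonpositive at $\ln(n(M+\|y\|_\infty))$. Bisection finds, in polynomial time, a point where its absolute value is at most $\varepsilon/4$. We have $G(z(c))=z(c)/\|z(c)\|_q$, and $G$ is $2$-Lipschitz for $\delta$. So a sufficiently accurate approximation of $z(c)$ is an $\varepsilon$-equilibrium.

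*Part 4.* Membership was shown above. Outside the monotone case, take a hard instance in $\mathcal L(0,0)$. Multiply $W$ by a large $Y$, and add a neuron with zero row and input $Y$. Then $\|F(z)\|_q=Y(1+O(n/Y))$. If $z$ is an $\varepsilon$-equilibrium of the normalized layer, the original coordinates of $Yz$ form an $O(\varepsilon+n/Y)$-equilibrium of the hard instance.

In the monotone case, we again solve (7). We add one common form $S$ to all the $a_v$ to make their coefficients nonnegative. We then use the normalization as negative feedback that forces $S\approx0$. All implied constants depend only on $\sigma$.

*The amplifier.* Choose a rational $t_0$ with $E(t_0)>1$, and put $\phi(p)=\sigma(t_0p)/\sigma(t_0)$ for $p>0$. This function is nondecreasing, bounded above and away from zero, and $L$-Lipschitz for some $L\ge2$. Since $\phi(1)=1<\phi'(1)$, it has nearest fixed points $p_-<1<p_+$, and it preserves $[p_-,p_+]$.

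Fix rationals $p_-<A<1<B<p_+$ such that $A-p_-$ and $p_+-B$ are at most $\kappa:=(B-A)/20$. On $[A,B]\setminus\{1\}$, the ratio $(\phi(p)-1)/(p-1)$ is bounded below by a constant greater than $1$. So for small $\beta>0$ there is $k(\beta)=O(\log(1/\beta))$ with

$$p\ge1+\beta\Rightarrow\phi^{k(\beta)}(p)\ge B,\qquad p\le1-\beta\Rightarrow\phi^{k(\beta)}(p)\le A. \tag{8}$$

*The layer.* We first describe a matrix $V$. One neuron with zero row supplies constants. A *unit fed by* a nonnegative linear form $\ell$ is a neuron with row $t_0\ell$ and zero input. Its *output* is its value divided by $\sigma(t_0)$.

For each node $v$, create a chain of $k$ units, each fed by the output of the previous one. Create one more chain, labeled $*$, of $k'$ units. Write the final outputs as $A+(B-A)u_v$ and $A+(B-A)u_*$. An integer constant $U\ge1$ bounds all the $|u_v|$ and $|u_*|$. Define

$$S=\sum_vu_v+5Ud\,\big(u_*-\tfrac12\big).$$

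Then $u_*\le0.1$ implies $S<0$, and $u_*\ge0.9$ implies $S>0$.

Both $S$ and $a_v+S$ have nonnegative coefficients on the final outputs. Take $\eta=c_1/d$ with a small rational $c_1>0$. Then $1+\eta S$ and $1+\eta(a_v+S)$ also have positive constant terms. Their values, as well as $1\pm\eta$, lie in $[A,B]$.

Feed chain $v$ by $1+\eta(a_v+S)$ and chain $*$ by the constant $1$. Let $n'$ be the number of neurons so far. Add $N$ neurons with row $t_0(1+\eta S)$ and input $Y$. Choose the parameters in the following order, with sufficiently small constants $c_2,c_3>0$:

$$k=k(\eta/20),\qquad Y=\Big\lceil\frac{L^k}{c_2\eta}\Big\rceil,\qquad\rho=\frac{\sigma(t_0)}{Y+\sigma(t_0)},$$

$$k'=k(\rho\eta/100),\qquad\frac1\varepsilon=\Big\lceil\frac{L^{k'}}{c_3\rho\eta}\Big\rceil,\qquad N=\frac{n'}\varepsilon .$$

All of these are polynomially bounded in $d$. Finally, put $Z=N^{1/q}(Y+\sigma(t_0))$, and let $W$ be a rational approximation of $ZV$ with entrywise relative error at most $\varepsilon$. Every nonzero entry has the sign of $t_0$.

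*The effect of normalization.* Let $z$ be an $\varepsilon$-equilibrium of (3). Put $x=F(z)$ and $\gamma=Z/\|x\|_q$, and evaluate all forms at $x$. Both $\gamma$ and the entries of $Vx$ are bounded. There is no cancellation within a row, so $(Wz)_i=(1+O(\varepsilon))\gamma(Vx)_i$. Hence

$$x_i=\sigma\big(\gamma(Vx)_i\big)+y_i+O(\varepsilon).$$

Since $Y\geq M$ and $N=n'/\varepsilon$, the last $N$ neurons determine $\|x\|_q$ up to a factor $1+O(\varepsilon)$. Therefore

$$1/\gamma=1+\rho\big[\phi(\gamma(1+\eta S))-1\big]+O(\varepsilon). \tag{9}$$

In particular, $\gamma=1+O(\rho)$.

We claim that $|S|<1/20$. Suppose $S\ge1/20$. Then $\gamma(1+\eta S)\ge1+\eta/40$, so the bracket in (9) is at least $\eta/40$. It follows that $\gamma\le1-\rho\eta/100$. By monotonicity and (8), the output of chain $*$ is at most

$$\phi^{k'}(\gamma)+O(\varepsilon L^{k'})\le A+\kappa .$$

Thus $u_*\le0.1$ and $S<0$, a contradiction. Symmetrically, $S\le-1/20$ gives $\gamma\ge1+\rho\eta/100$, hence $u_*\ge0.9$ and $S>0$. This proves the claim.

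The output of chain $v$ differs from $\phi^k(1+\eta(a_v+S))\in[p_-,p_+]$ by $O(\rho L^k)\le\kappa$. Together with $|S|<1/20$ and (8), this gives all three conditions in (7). ∎

### Proof of Proposition 5.1

The derivative of $\tanh t+t\operatorname{sech}^2t$ is $2(1-t\tanh t)\operatorname{sech}^2t$. So its maximum over $t\ge0$ is attained only at $t_*$, where its value is

$$1/t_*+t_*(1-t_*^{-2})=t_*.$$

With $\xi(t)=|t\sigma'(t)|$, we obtain $\min(\sigma-\xi)=\alpha-t_*$, attained only at $-t_*$, and $\max(\sigma+\xi)=\alpha+t_*$. Hence (2) holds with $\mu=1$ exactly when

$$\alpha-t_*\ge\theta(\alpha+b+t_*),$$

that is, when $\alpha\geq\alpha_*$. Since $\sigma$ is bounded and the extrema are attained, (2) holds with some $\mu<1$ exactly when this inequality is strict. Also, $\alpha\ge\alpha_*$ implies $m>\theta(M+b)$, because $t_*>1$. Theorem 4.2 now settles every case except $\alpha=\alpha_*$.

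In that case, suppose that the map $P$ in (5) has distinct fixed points $p,p'$. Choose $i$ with $|\ln(p_i/p_i')|=\delta(p,p')$, and choose $j$ with $v_{ij}>0$. Integrate the derivative of $\ln P_i$ along the logarithmic segment from $p$ to $p'$. To produce the change $\delta(p,p')$, inequality (5) with $\mu=1$ must be an equality throughout. This forces the preactivation of neuron $j$ to equal $-t_*$ along the whole segment.

So coordinate $j$ does not move, although its term $|\partial_jP_i|p_j$ in (5) is positive. The change in $\ln P_i$ is then strictly less than $\delta(p,p')$ in absolute value, a contradiction. Existence follows from Brouwer's theorem. ∎
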